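\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{mathtools,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\bt}{\mathbf t}
\newcommand{\bs}{\mathbf s}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\Mb}{\overline M}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ab}{\overline\alpha}
\newcommand{\osc}{\operatorname{osc}}

\title{Honest adaptive inference for the mean of random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

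\begin{document}
\maketitle

\begin{abstract}
We construct confidence sets for the mean of random functions on $[0,1]^D$, observed with noise, when the regularity of the mean is unknown. If the curves are sampled independently of each other, honest $L^2$ balls can in general adapt only from a regularity $\beta$ up to $2\beta$. We show that this classical barrier disappears when the curves share randomly drawn design points with harmonically decreasing multiplicities. A counting statistic then certifies the loss of any estimator at a nearly parametric rate, without any smoothness assumption, and yields honest balls that adapt to every regularity. We determine the best accuracy over all designs, with the exact constant outside the parametric regime, for arbitrary numbers of points per curve. For confidence bands we replace self-similarity by a spatial condition: the largest local oscillations of the mean occupy a set of codimension at most $\delta$. Honest bands then adapt up to the regularity $\beta D/\delta$, and up to $2\beta$ with an i.i.d.\ design and small $\delta$. Both limits are sharp in the sparse regime.
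\end{abstract}

\section{Introduction}

Curves and surfaces recorded in environmental monitoring, clinical follow-up or computer experiments are commonly modeled as independent realizations of a \emph{random function}, each measured with error at finitely many points. The mean function is usually the first object to be estimated. The accuracy of the estimate depends on the regularity of the mean, which is rarely known.

We look for confidence sets that are \emph{honest}, in that their coverage holds uniformly over a large class of means, and \emph{adaptive}, in that their size matches the optimal estimation error for the actual regularity. With one point per curve, this includes the corresponding problem in nonparametric regression.

The optimal rates for the mean, and the transition from sparse to dense designs, are well understood \citep{CY2011,ZW2016}. Our starting point is the work of \cite{KP2025}, who allow for a multivariate domain and any number of points per curve, and construct confidence bands for a given H\"older exponent. See also \cite{PS2026} for goodness-of-fit tests. \cite{KP2025} raise the question of adaptive confidence regions and put forward two ideas. The first is that the structure of functional data should help in learning the regularity of the mean. The second is to assume that this regularity is the same throughout the domain.

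The obstacles are known from nonparametric regression. Even with a known noise variance, an $L^2$ ball based on $n$ observations that is honest without smoothness restrictions has a radius of order at least $n^{-1/4}$ \citep{Li1989,Ba2004}. If it is honest over the functions of regularity $\beta\ge D/4$, its radius is of order at least $n^{-2\beta/(4\beta+D)}$, so it cannot adapt beyond $2\beta$ \citep{CL2006,RV2006}. Honest bands do not adapt at all \citep{Low1997}. The usual remedies impose self-similarity or separation conditions on the function \citep{PT2000,GN2010,HN2011,BN2013,CCK2014,SVZ2015}, or weaken the notion of coverage \citep{CLM2014}.

We show that the two ideas above, suitably formulated, remove these obstacles. The barrier for balls is a property of the design. When different curves are observed at common points, drawn at random and replicated unevenly, the rate $n^{-1/4}$ becomes $n^{-1/2}\log n$. To our knowledge, this gives the first honest balls in regression that adapt to all regularities while excluding no bounded continuous function. The barrier for bands persists under every design, but it is lifted by homogeneity in space, with no lower bound on the roughness at any scale.

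Several of the ideas we use have precedents. \cite{CKLN2018} showed that repeated entries make adaptive confidence sets possible in matrix completion with unknown variance. Examining a few items accurately and many items coarsely is Levin's work investment strategy in property testing \citep[Ch.~8]{Go2017}, and it also appears in the search for a rare biased coin \citep{JHR2016}. Our lower bounds use mixtures in the manner of \cite{IS2003} and \cite{DJ2004}, and one proof uses unbiased estimation of even-order norms as in \cite{LNS1999}.

The model and the homogeneity condition are described in Section~\ref{sec:setup}. Section~\ref{sec:count} introduces the \emph{harmonic design} and a \emph{counting statistic} that bounds and estimates the $L^2$ distance between the mean and any candidate. In Section~\ref{sec:balls} we deduce \emph{fully adaptive confidence balls}, and we prove that no design improves on the rate or on the constant. Section~\ref{sec:bands} treats \emph{confidence bands} and gives the range of adaptation, both for the best design and for the i.i.d.\ design of \cite{KP2025}. Section~\ref{sec:reg} shows that the regularity itself cannot be estimated consistently, even within the classes where adaptive bands exist. All proofs are in the Appendix.

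\section{The setup}\label{sec:setup}

Let $\cT=[0,1]^D$. We write $\|\cdot\|_p$ for the $L^p(\cT)$ norm, $|E|$ for the Lebesgue measure of $E$, and $x_+=\max(x,0)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend neither on the sample sizes nor on the law of the data. A level $a\in(0,1/4)$ and two known constants $B,\fs>0$ are fixed throughout.

For $\alpha>0$, the H\"older class $\Sigma(\alpha)$ consists of the functions bounded by $B$ whose partial derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$. The class $\Sigma(0)$ consists of all continuous functions bounded by $B$.

\subsection{Data}

Given positive integers $M_1,\dots,M_N$ with sum $\Mb$, we observe the design points $\bT_{i,m}\in\cT$ and the responses
\begin{equation}\label{eq:model}
Y_{i,m}=X_i(\bT_{i,m})+\sigma(\bT_{i,m})e_{i,m},\qquad 1\le m\le M_i,\quad 1\le i\le N.
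\end{equation}

\noindent\textbf{Assumptions.}
\begin{enumerate}[({H}1)]
\item The $X_i$ are independent copies of a process $X$ with continuous paths and mean $\mu\in\Sigma(0)$. The $e_{i,m}$ are independent copies of a centered variable $e$. The curves, the errors and the array of design points are mutually independent.
\item For all $\bt\in\cT$ and $x\in\mathbb R$, we have $\EE\exp[x\{X(\bt)-\mu(\bt)+\sigma(\bt)e\}]\le\exp(\fs^2x^2/2)$.
\end{enumerate}

No further condition is placed on the dependence within a curve. We denote by $\cP(\mathcal F)$ the set of laws satisfying (H1) and (H2) with $\mu\in\mathcal F$. A confidence set is \emph{honest over $\mathcal F$} if it contains $\mu$ with probability at least $1-a$ under every law in $\cP(\mathcal F)$. Procedures may be randomized.

A \emph{design} is any joint distribution of the array $(\bT_{i,m})$. By (H1), the points are drawn before any response is seen. We call a design \emph{curvewise independent} if the $N$ vectors $(\bT_{i,m})_{m\le M_i}$ are independent. This covers all deterministic designs, including common grids, and all i.i.d.\ designs.

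\subsection{Local oscillations and homogeneous functions}

Fix an integer $d\ge1$, as large as desired. Let $\cQ_j$ be the partition of $\cT$ into $2^{jD}$ dyadic cubes, and define
\[
\osc(\mu,Q)=\min_{\deg P\le d}\ \sup_Q|\mu-P|,\qquad \omega_j=\omega_j(\mu)=\max_{Q\in\cQ_j}\osc(\mu,Q).
\]
The sequence $\omega_j$ is non-increasing and bounded by $B$. Let $\mathcal V_j$ be the space of functions that are polynomials of degree at most $d$ on each cube of $\cQ_j$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Its kernel $K_j(\bs,\bt)$ is bounded by $C2^{jD}$ and vanishes unless $\bs$ and $\bt$ lie in the same cube. From this and Taylor's formula, there is a constant $B'$ such that
\begin{equation}\label{eq:approx}
\|\mu-\Pi_j\mu\|_\infty\lesssim\omega_j,\qquad\text{and}\qquad \omega_j\le B'2^{-j\alpha}\quad\text{if }\mu\in\Sigma(\alpha),\ \alpha\le d+1 .
\end{equation}

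\begin{definition}\label{def:hom}
Let $\delta\in[0,D]$ and $\kappa\ge1$. A continuous function $\mu$ belongs to the homogeneous class $\cM(\delta,\kappa)$ if, for every $j\ge0$, at least $2^{j(D-\delta)}/\kappa$ cubes $Q\in\cQ_j$ satisfy $\osc(\mu,Q)\ge\omega_j/\kappa$.
\end{definition}

The case $\delta=D$ imposes no restriction. The case $\delta=0$ requires the worst local behavior to occur on a fixed fraction of the domain, and is a quantitative counterpart of the constant pointwise regularity of \cite{KP2025}. Unlike self-similarity, the condition never compares two different scales.

\begin{remark}
For any absolutely summable sequence $(c_j)$, the Takagi-type function
\begin{equation}\label{eq:takagi}
\mu(\bt)=\sum_{j\ge0}c_j\operatorname{dist}(2^jt_1,\mathbb Z)
\end{equation}
belongs to $\cM(0,1)$. Indeed, on the cubes of $\cQ_j$ the terms of index less than $j$ are affine and the others are $2^{-j}$-periodic. The coefficients may vanish over arbitrarily long ranges of scales. Also, for $D=1$ and any $\delta>0$, almost every Brownian path belongs to $\cM(\delta,\kappa)$ for some $\kappa$. This follows from the Borel--Cantelli lemma, since the rescaled oscillations at each level are i.i.d., with Gaussian upper and lower bounds on their tails.
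\end{remark}

\section{A new approach to estimating the loss}\label{sec:count}

Let $\nu$ be a measurable function with $\|\nu\|_\infty\le B$, for instance an estimator computed from other curves. Our target is $\|\mu-\nu\|_2$. The attainable accuracy is governed by
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{1\le k\le N}\frac{(1+\log k)^2}{S(k)},\qquad\text{where}\quad S(k)=\sum_{i=1}^N\min(M_i,k).
\end{equation}
We always have $1\le N\Lambda\le(1+\log N)^2$. If all the $M_i$ are equal, then
\begin{equation}\label{eq:Lbal}
\Lambda\asymp\frac1N+\frac{\log^2N}{\Mb}.
\end{equation}

\subsection{The harmonic design}

Let $\bU_1,\bU_2,\dots$ be independent uniform points of $\cT$, which we call \emph{sites}, and let $g=\mu-\nu$. For $\epsilon>0$, the sum $\sum_{\ell\ge1}\PP\{g^2(\bU_\ell)>\ell\epsilon^2\}$ differs from $\|g\|_2^2/\epsilon^2$ by at most one. The norm can therefore be recovered by counting exceedances of an increasing threshold. At site $\ell$ we only need to know $\mu$ with an accuracy of order $\epsilon\sqrt\ell$. The first sites are measured on many curves and reveal small, widespread errors. The later sites are measured on few curves and reveal large, localized errors.

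For $\eta\in(0,1/4)$, put $q=a\eta^3$, $\Gamma=(4/q)^{1/\eta^2}$, and
\begin{equation}\label{eq:design}
\epsilon^2=\frac{\fs^2\Lambda}{(1-\eta)^5}+\frac{C_*}{N},\qquad
\tau_\ell^2=(\ell-1+\eta)\epsilon^2,\qquad
r_\ell=\left\lceil\frac{2\fs^2\log(\Gamma\ell)}{(1-\eta)^3\tau_\ell^2}\right\rceil,
\end{equation}
with the constant $C_*$ of Proposition~\ref{prop:feas} below. Let $L$ be the number of indices $\ell\ge1$ with $\tau_\ell<2B$.

\begin{definition}\label{def:harm}
In the harmonic design, each site $\bU_\ell$, $\ell\le L$, is measured on $r_\ell$ distinct curves, according to a non-random assignment. Any remaining design points are placed arbitrarily and ignored.
\end{definition}

\begin{proposition}\label{prop:feas}
There is a constant $C_*$, depending only on $a,\eta,B,\fs$, such that for all $N$ and $M_1,\dots,M_N$ the assignment can be made with at most $M_i$ sites on curve $i$.
\end{proposition}

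\subsection{The counting statistic}

Let $\overline Y_\ell$ be the average of the $r_\ell$ responses at site $\ell$. With $u=-\log\{a(1-\eta)\}$ and $h(z)=z+\sqrt{2uz}+u$, define
\begin{equation}\label{eq:R}
Z=\sum_{\ell=1}^L\mathbf 1\{|\overline Y_\ell-\nu(\bU_\ell)|>\tau_\ell\},\qquad
\widehat R^2(\nu)=(1+\eta)^2\epsilon^2\left\{\eta+h\Big(\frac Z{1-\eta}\Big)\right\}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\zeta\in(0,1)$, and let $\eta$ be a sufficiently small constant depending only on $a$ and $\zeta$. Under the harmonic design, the following hold for all $N$ and $M_1,\dots,M_N$, all laws in $\cP(\Sigma(0))$, and all $\nu$ with $\|\nu\|_\infty\le B$.
\begin{enumerate}[(i)]
\item $\PP\{\|\mu-\nu\|_2\le\widehat R(\nu)\}\ge1-a$.
\item $\EE\big|\widehat R^2(\nu)-\|\mu-\nu\|_2^2\big|\le\zeta\|\mu-\nu\|_2^2+C\Lambda$.
\item If $\nu=\mu$, then with probability at least $1-\zeta$,
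\[
\widehat R^2(\nu)\le(1+\zeta)\,\fs^2\log(1/a)\,\Lambda+C/N .
\]
\end{enumerate}
The constant $C$ depends only on $a,\zeta,B,\fs$. In particular it does not depend on $D$.
\end{theorem}

\begin{remark}
Rejecting the hypothesis $\mu=\nu$ when $Z\ge1$ gives a test with both error probabilities at most $a$, against all means in $\Sigma(0)$ at distance at least $C\sqrt\Lambda$ from $\nu$. By \eqref{eq:Lbal}, this distance has the parametric order $N^{-1/2}$ once each curve carries $\log^2N$ points, whatever the regularity and the dimension.
\end{remark}

\section{Confidence balls and lower bounds}\label{sec:balls}

Theorem~\ref{th:main} turns any estimator into an honest ball whose radius is essentially its actual loss.

\begin{corollary}\label{cor:ball}
Suppose that the $M_i$ are equal and $N\ge2$. Use the harmonic design on $\lfloor N/2\rfloor$ curves and, independently, the i.i.d.\ uniform design on the others. Let $\widehat\mu$ be any estimator bounded by $B$ and computed from the latter curves. Then the $L^2$ ball with center $\widehat\mu$ and radius $\widehat R=\widehat R(\widehat\mu)$ is honest over $\Sigma(0)$, and
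\[
\EE\widehat R^2\le(1+\zeta)\,\EE\|\widehat\mu-\mu\|_2^2+C\Lambda .
\]
There is an estimator for which, simultaneously for all $\alpha\in(0,d+1]$,
\begin{equation}\label{eq:adapt}
\sup_{\cP(\Sigma(\alpha))}\EE\widehat R^2\lesssim\Mb^{\,-2\alpha/(2\alpha+D)}+N^{-1}.
\end{equation}
For the periodic H\"older classes, one estimator gives \eqref{eq:adapt} for all $\alpha>0$, with a constant depending on $\alpha$.
\end{corollary}

The right side of \eqref{eq:adapt} is the optimal rate of estimation for known $\alpha$, in both the sparse and the dense regime \citep{CY2011,KP2025}. The equal split is only a convenience. Using a fraction $\pi$ of the curves for the radius multiplies the term $\Lambda$ by $O(1/\pi)$.

We next show that no design improves on $\Lambda$. It suffices to consider upper confidence bounds for $\|\mu\|_2$. An honest ball provides one, namely the norm of its center plus its radius, and when the ball contains $0$ this bound is at most its diameter.

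\begin{theorem}\label{th:lower}
Let $\beta\ge0$. Consider any design and any statistic $\widetilde R\ge0$ such that $\PP(\|\mu\|_2\le\widetilde R)\ge1-a$ for all laws in $\cP(\Sigma(\beta))$.
\begin{enumerate}[(i)]
\item For each $x>0$, as $N\Lambda\to\infty$, uniformly over designs and statistics,
\[
\sup_{\cP(\{0\})}\PP\left\{\widetilde R^2\ge x\Big(\frac{D}{2\beta+D}\Big)^2\fs^2\Lambda\right\}\ge e^{-x}-a-o(1).
\]
\item There is $c>0$ such that $\sup_{\cP(\{0\})}\PP(\widetilde R^2\ge c\Lambda)\ge1-2a$ for all $N$ and $M_1,\dots,M_N$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
The limit in (i) is positive exactly when $x<\log(1/a)$. Taking $\beta=0$, we see that the constant $\fs^2\log(1/a)$ of Theorem~\ref{th:main}(iii) is the smallest one attainable with probability arbitrarily close to one. The proof also applies to Gaussian regression with $n$ observations and known variance $\fs^2$. There the best honest radius around a correct candidate is asymptotically
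\[
\fs\sqrt{\log(1/a)}\ \frac{\log n}{\sqrt n}.
\]
\end{remark}

Both randomization and sharing are needed. The following extension of the classical bound shows that neither fixed replicates nor an irregular i.i.d.\ design would do.

\begin{proposition}\label{prop:indep}
There is a constant $\kappa_0=\kappa_0(d,D)$ with the following property. Let $\beta>0$ and $\kappa\ge\kappa_0$, and let the design be curvewise independent. If a ball in $L^2$ or $L^\infty$ with radius $\widetilde w$ is honest over $\Sigma(\beta)\cap\cM(0,\kappa)$, then
\[
\sup_{\cP(\{0\})}\PP\big(\widetilde w\ge c\,\Mb^{\,-2\beta/(4\beta+D)}\big)\ge1-3a .
\]
\end{proposition}

\section{Confidence bands}\label{sec:bands}

In this section $N\to\infty$ and we impose the following conditions.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[({D}1)]
\item $M_1=\dots=M_N=\fm\le N^\gamma$ for a constant $\gamma\ge0$.
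\item The numbers $0<\beta<\ab\le d+1$, $\delta\in[0,D]$ and $\kappa\ge1$ are given.
\end{enumerate}

We speak of the \emph{sparse regime} when $\gamma<D/(2\ab)$. The benchmark for the uniform norm is
\[
w_\alpha=\Big(\frac{\log N}{\Mb}\Big)^{\alpha/(2\alpha+D)}+\Big(\frac{\log N}{N}\Big)^{1/2}.
\]
No estimator, under any design, attains a better rate over $\Sigma(\alpha)\cap\cM(0,\kappa_0)$; see the Appendix. The logarithm in the second term is present because we assume no modulus of continuity for the paths.

\begin{definition}
A band $\widehat\mu\pm\widehat w$ is \emph{honest and adaptive} if it is honest over $\Sigma(\beta)\cap\cM(\delta,\kappa)$ for large $N$ and if, for every $\alpha\in[\beta,\ab]$, we have $\PP(\widehat w\le Cw_\alpha)\to1$ uniformly over $\cP(\Sigma(\alpha))$.
\end{definition}

A large oscillation in many cubes does not by itself imply a large error on a set of substantial measure, because each cube may contain only a thin spike. The next result shows that homogeneity at all scales, together with some minimal smoothness, excludes this.

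\begin{proposition}\label{prop:thick}
Let $\theta>\delta/\beta$. There is $c_*>0$ such that, for all $\mu\in\Sigma(\beta)\cap\cM(\delta,\kappa)$, all $J\ge0$ and all $\nu\in\mathcal V_J$,
\[
\big|\{\bt:|\mu(\bt)-\nu(\bt)|\ge c_*\omega_J\}\big|\ge c_*\omega_J^{\theta}.
\]
\end{proposition}

Shared random sites find such a set, and so give an upper confidence bound for the bias $\omega_J$.

\begin{theorem}\label{th:band}
Assume (D1) and (D2).
\begin{enumerate}[(i)]
\item For every $\theta>\delta/\beta$ there are a design and a band $\widehat\mu\pm\widehat w$ whose coverage tends to one uniformly over $\cP(\Sigma(\beta)\cap\cM(\delta,\kappa))$ and such that, for every $\alpha\in[\beta,\ab]$,
\[
\widehat w\le C\big\{w_\alpha+(\log^3N/\Mb)^{1/(2+\theta)}\big\}
\]
with probability tending to one uniformly over $\cP(\Sigma(\alpha))$.
\item Let $\kappa\ge\kappa_0$. Under any design, the half-width $\widetilde w$ of a band that is honest over $\Sigma(\beta)\cap\cM(\delta,\kappa)$ satisfies
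\[
\sup_{\cP(\{0\})}\PP\big(\widetilde w\ge c\,\Mb^{\,-\beta/(2\beta+\delta)}\big)\ge1-3a .
\]
\end{enumerate}
Consequently, honest and adaptive bands exist if $\delta\ab<\beta D$. In the sparse regime, with $\kappa\ge\kappa_0$, they exist under no design if $\delta\ab>\beta D$.
\end{theorem}

For $\delta=D$ we recover the impossibility result of \cite{Low1997}. Every $\delta<D$ permits some adaptation, and $\delta=0$ permits adaptation over any bounded range. When the design cannot be chosen, homogeneity is still useful, but over a limited range.

\begin{theorem}\label{th:iid}
Assume (D1), (D2) and the sparse regime. Let the design points be i.i.d.\ with a known density $f\ge C_0>0$.
\begin{enumerate}[(i)]
\item If $\ab<2\beta$, there is $\delta_0>0$, depending only on $\beta,\ab,\gamma,D$, such that honest and adaptive bands exist for all $\delta<\delta_0$ and all $\kappa$.
\item If $\ab>2\beta$ and $\kappa\ge\kappa_0$, they do not exist, even for $\delta=0$.
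\end{enumerate}
\end{theorem}

\begin{remark}
The bands are conservative, and their constants depend on $\beta$, $\delta$ and $\kappa$. The balls of Corollary~\ref{cor:ball} need only $B$ and $\fs$. We leave open the boundary cases $\delta\ab=\beta D$ and $\ab=2\beta$, and the largest possible $\delta_0$.
\end{remark}

\section{Regularity estimation}\label{sec:reg}

Our procedures bound the error directly and never estimate a H\"older exponent. The next result explains why. Recall that a pointwise H\"older exponent below one, at a point $\bt_0$, is the supremum of the $s$ such that $|\mu(\bt)-\mu(\bt_0)|=O(\|\bt-\bt_0\|^s)$.

\begin{proposition}\label{prop:noreg}
Let $0<\alpha<\alpha'<1$ and $c>0$. For $I\subset\mathbb N$, let $\mu_I$ be the function \eqref{eq:takagi} with $c_j=c2^{-j\alpha}$ for $j\in I$ and $c_j=c2^{-j\alpha'}$ otherwise. Put $\alpha_I=\alpha'$ if $I$ is finite and $\alpha_I=\alpha$ otherwise. Then $\mu_I$ is H\"older continuous of order $\alpha_I$ and has pointwise exponent $\alpha_I$ everywhere. Suppose that $X\equiv\mu_I$ and that the errors are Gaussian with constant variance $\sigma^2>0$. Then, under any sequence of designs, no estimator converges in probability to $\alpha_I$ for every $I$.
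\end{proposition}

\begin{remark}
The functions $\mu_I$ belong to the classes considered in Section~6 of \cite{KP2025}. The consistency statement made there therefore needs an additional hypothesis, namely the lower bound on the mean squared increments at the working scale that is used in its proof. That is a condition of self-similarity type. Since $\mu_I\in\cM(0,1)$, Theorems~\ref{th:band} and~\ref{th:iid} show that adaptive inference does not need it.
\end{remark}

\appendix
\section{Proofs}

We use the theorem of \cite{Ga1957} in the following form. Given integers $r_1\ge\dots\ge r_L\ge0$, there is an $N\times L$ matrix of zeros and ones, with column sums $r_\ell$ and row sums at most $M_i$, if and only if
\begin{equation}\label{eq:gale}
r_1+\dots+r_k\le S(k)\qquad\text{for all }k\le L .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:feas}]
The $r_\ell$ are non-increasing because $\Gamma\ge e$. For $\ell\le L$, the rounding in \eqref{eq:design} costs at most $1\le4B^2/\tau_\ell^2$. Moreover,
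\[
\sum_{\ell\le k}\frac{2\log\ell}{\ell-1+\eta}=\log^2k+O(1),\qquad \sum_{\ell\le k}\frac1{\ell-1+\eta}\le\frac1\eta+1+\log k .
\]
Hence, for a constant $C'=C'(a,\eta,B,\fs)$ and all $k\le L$,
\[
\sum_{\ell\le k}r_\ell\le\epsilon^{-2}\big\{(1-\eta)^{-4}\fs^2\log^2k+C'\big\}.
\]
Take $C_*=\max(4B^2,C'/\eta)$. Then $\tau_{N+1}\ge2B$, so $L\le N$. The last display is at most $(1-\eta)\log^2k/\Lambda+\eta N\le S(k)$, which is \eqref{eq:gale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $g=\mu-\nu$, $\rho=\|g\|_2^2/\epsilon^2$ and $\xi_\ell=\overline Y_\ell-\mu(\bU_\ell)$. Given the sites, $\xi_\ell$ is an average of $r_\ell$ independent variables satisfying (H2). Writing $\PP_{\bU}$ for the conditional probability, we get
\[
\PP_{\bU}(|\xi_\ell|>x\tau_\ell)\le2(\Gamma\ell)^{-x^2/(1-\eta)^3},\qquad x>0.
\]
By the choice of $\Gamma$,
\begin{equation}\label{eq:tails}
\PP_{\bU}(|\xi_\ell|>\eta\tau_\ell)\le q,\qquad
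\sum_{\ell\le L}\PP_{\bU}\{|\xi_\ell|>(1-\eta)\tau_\ell\}\le\frac2\Gamma\sum_{\ell\ge1}\ell^{-1-\eta}\le q .
\end{equation}
Only these marginal bounds are used, so the dependence between the $\xi_\ell$ plays no role.

For $x>0$, let $Z_x$ be the number of $\ell\le L$ with $|g(\bU_\ell)|>x\tau_\ell$. It is a sum of independent Bernoulli variables, and we denote its mean by $\lambda_x$. For $w\ge0$, the number of integers $\ell\ge1$ with $w>\ell-1+\eta$ lies between $w-\eta$ and $w+1$. Also $|g|\le2B\le\tau_\ell$ for $\ell>L$. Taking $w=g^2(\bt)/(x\epsilon)^2$ and integrating over $\bt$, we obtain
\begin{equation}\label{eq:means}
\lambda_x\le\rho/x^2+1\quad(x>0),\qquad\lambda_x\ge\rho/x^2-\eta\quad(x\ge1).
\end{equation}

(i) We first check that $\PP\{\lambda_x>h(Z_x)\}\le e^{-u}$. The event is empty if $\lambda_x\le u$. Otherwise write $\lambda_x=h(z)$ with $z>0$, and put $y=\sqrt{2u/z}$. Then $\lambda_x/z=1+y+y^2/2\le e^y$, and Chernoff's bound gives
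\[
\PP(Z_x\le z)\le\exp\{-\lambda_x+z+z\log(\lambda_x/z)\}\le e^{-u}.
\]
Next, a site counted by $Z_{1+\eta}$ but not by $Z$ has $|\xi_\ell|>\eta\tau_\ell$. Given the sites, the expected number of these is at most $qZ_{1+\eta}$. By Markov's inequality, $\PP\{Z<(1-\eta)Z_{1+\eta}\}\le q/\eta$. So, outside an event of probability at most $e^{-u}+q/\eta\le a$,
\[
\frac{\rho}{(1+\eta)^2}-\eta\le\lambda_{1+\eta}\le h(Z_{1+\eta})\le h\Big(\frac Z{1-\eta}\Big).
\]
This gives $\|g\|_2^2\le\widehat R^2(\nu)$.

(ii) Let $F$ be the number of sites for which either $|\xi_\ell|>(1-\eta)\tau_\ell$, or both $|g(\bU_\ell)|$ and $|\xi_\ell|$ exceed $\eta\tau_\ell$. By the triangle inequality,
\[
Z_{1+\eta}-F\le Z\le Z_{1-\eta}+F .
\]
From \eqref{eq:tails} and \eqref{eq:means}, $\EE F\le q+q\lambda_\eta\le\eta\rho+1$. We also have
\[
\frac\rho{(1+\eta)^2}-\eta\le\lambda_{1+\eta}\le\lambda_{1-\eta}\le\frac\rho{(1-\eta)^2}+1,\qquad
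\EE|Z_x-\lambda_x|\le\sqrt{\lambda_x}\le\eta\lambda_x+\frac1\eta .
\]
Therefore $\EE|Z-\rho|\le c_1\eta\rho+C$, with an absolute constant $c_1$. Since $\sqrt{2uz}\le\eta z+u/\eta$, we have $|\widehat R^2(\nu)/\epsilon^2-Z|\le c_2\eta Z+C$, with an absolute constant $c_2$. The claim follows for small $\eta$, because $\epsilon^2\lesssim\Lambda$.

(iii) If $g=0$, then $Z=0$ with probability at least $1-q$, by \eqref{eq:tails}. In that case $\widehat R^2(\nu)=(1+\eta)^2(\eta+u)\epsilon^2$, and $u\to\log(1/a)$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
The first assertions follow from Theorem~\ref{th:main}, applied conditionally on $\widehat\mu$, and from \eqref{eq:Lbal}. It remains to provide a rate-adaptive estimator, for which we use the selection rule of \cite{GL2011}. In this proof, sums run over the curves used for estimation, $\overline X$ is their average, and $n\asymp\Mb$ is the number of their design points.

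For $2^{JD}\le n$, let $\widetilde\mu_J=n^{-1}\sum Y_{i,m}K_J(\cdot,\bT_{i,m})$. Then $\widetilde\mu_J-\Pi_J\mu=\Pi_J(\overline X-\mu)+G_J$, where
\[
G_J=\frac1n\sum F_{i,m},\qquad F_{i,m}=Y_{i,m}K_J(\cdot,\bT_{i,m})-\Pi_JX_i .
\]
Given the curves, the $F_{i,m}$ are independent and centered. By (H2) and the bound $K_J(\bt,\bt)\lesssim2^{JD}$, we have $\EE\|F_{i,m}\|_2^4\lesssim2^{2JD}$. For distinct index pairs,
\[
\EE\langle F_{i,m},F_{i',m'}\rangle^2\le\EE\big[Y_{i,m}^2Y_{i',m'}^2K_J^2(\bT_{i,m},\bT_{i',m'})\big]\lesssim2^{JD}.
\]
Set $v_J=C2^{JD}/n$, with $C$ so large that $\EE\|G_J\|_2^2\le v_J/2$. In the expansion of $\|G_J\|_2^2$, the diagonal part is a sum over independent curves and has variance $O(v_J^2/N)$. The off-diagonal part has second moment $O(v_J/n)$. Hence
\[
\EE(\|G_J\|_2^2-v_J)_+\lesssim\operatorname{Var}(\|G_J\|_2^2)/v_J\lesssim v_J/N+1/n .
\]
We sum over $J$ and use $\EE\|\overline X-\mu\|_2^2\lesssim1/N$. This shows that the variable $\Xi=\max_J(\|\widetilde\mu_J-\Pi_J\mu\|_2-\sqrt{v_J})_+$ satisfies $\EE\Xi^2\lesssim1/N+(1+\log n)/n$.

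Let $\widehat J$ minimize
\[
\operatorname{cr}(J)=\sqrt{v_J}+\max_{J'\ge J}\big(\|\widetilde\mu_{J'}-\widetilde\mu_J\|_2-\sqrt{v_{J'}}\big)_+ .
\]
Since $\widetilde\mu_J=\Pi_J\widetilde\mu_{J'}$ for $J'\ge J$, we have $\operatorname{cr}(J)\le\sqrt{v_J}+\|\mu-\Pi_J\mu\|_2+\Xi$. Also $\|\widetilde\mu_{\widehat J}-\widetilde\mu_J\|_2\le\operatorname{cr}(\widehat J)+\operatorname{cr}(J)\le2\operatorname{cr}(J)$. Thus, for every $J$,
\[
\|\widetilde\mu_{\widehat J}-\mu\|_2\le3\big(\sqrt{v_J}+\|\mu-\Pi_J\mu\|_2+\Xi\big).
\]
Truncating $\widetilde\mu_{\widehat J}$ to $[-B,B]$ and using \eqref{eq:approx} gives \eqref{eq:adapt}. For the periodic classes, let $\Pi_J$ be the projection onto the trigonometric polynomials of degree at most $2^J$ in each variable. The argument is unchanged, and Jackson's inequality gives $\|\mu-\Pi_J\mu\|_2\lesssim2^{-J\alpha}$ for every $\alpha>0$.
\end{proof}

The lower bounds share one construction. Let $\psi$ be a $C^\infty$ function, compactly supported in $(0,1)^D$, with $\psi\ge0$ and $\max\psi=1$. For $Q\in\cQ_j$, let $\psi_Q$ be its copy rescaled to $Q$, with the same height. Put $K=2^{jD}$ and $\mu_b=\sum_{Q\in\cQ_j}b_Q\psi_Q$. Then $\mu_b\in\Sigma(\beta)$ whenever $\max|b_Q|\le c_\psi2^{-j\beta}$, for a constant $c_\psi>0$. A cube with $b_Q\ne0$ is called \emph{active}. We consider the submodel
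\begin{equation}\label{eq:sub}
X_i=\sum_{Q\in\cQ_j}(b_Q+\fs G_{i,Q})\psi_Q,\qquad\sigma\equiv0,
\end{equation}
where the $G_{i,Q}$ are independent standard normal variables. It satisfies (H1) and (H2). We may suppose that the coefficient of $\psi_Q$ in $X_i$ is observed whenever curve $i$ has a design point in $Q$, since this only adds information. The number $n_Q$ of such curves satisfies
\[
n_Q\le N,\qquad\sum_Qn_Q\le S(K)\le\Mb .
\]
We write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is subadditive over products and at most $\min(2,\chi^2)$, and the total variation distance is at most $\mathsf H$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Fix $\eta\in(0,1/4)$, choose $\psi$ with $\|\psi\|_2^2\ge1-\eta$, and put $\varrho=D/(2\beta+D)$ and $y=x/(1-\eta)^3$. Let $k_*$ attain the maximum in \eqref{eq:Lambda}. Since $N\Lambda\le(1+\log k_*)^2$, we have $k_*\to\infty$. Let $K=2^{jD}$ be as large as possible subject to $K\le k_*^\varrho$. Then
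\begin{equation}\label{eq:LK}
\Lambda_K:=\log^2K/S(K)\ge\{1-o(1)\}\varrho^2\Lambda .
\end{equation}
For $v\in[K^{\eta-1},K^{-\eta}]$, define $A>0$ by $vA^2=y\fs^2\Lambda_K$. Consider the prior under which the $b_Q$ are independent, equal to $A$ with probability $v$ and to $0$ otherwise. Since $K^{1+2\beta/D}\le N\le S(K)$,
\[
A^2K^{2\beta/D}\le y\fs^2K^{-\eta}\log^2K\to0 .
\]
So the prior is eventually supported on $\Sigma(\beta)$.

\emph{Choice of $v$.} Let $m_Q^2=n_QA^2/\fs^2$, and call $Q$ \emph{heavy} if $m_Q^2>2(1-\eta)\log(1/v)$. Equivalently,
\[
n_Q>\varphi(v):=\frac{2(1-\eta)v\log(1/v)}{y\Lambda_K}.
\]
Let $\mathcal N_v$ be the number of heavy cubes. For large $K$ the function $\varphi$ is increasing on the range of $v$. Integrating over that range gives
\[
\int\mathcal N_v\,\varphi'(v)\,dv\le\sum_Qn_Q\le S(K),
\]
\[
\int\frac{\varphi'(v)}v\,dv=(1-\eta)(1-2\eta)\Big(1-\frac2{\log K}\Big)\frac{S(K)}y .
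\]
Taking expectations over the design, we find a non-random $v$ with
\begin{equation}\label{eq:heavy}
v\,\EE\mathcal N_v\le y'+o(1),\qquad y'=\frac y{(1-\eta)(1-2\eta)} .
\end{equation}
We fix this $v$.

\emph{The other cubes carry little information.} Condition on the design. The likelihood ratio contributed by a cube, relative to $b_Q=0$, is $1+v(\mathcal L-1)$, where $\mathcal L=\exp(m_QG-m_Q^2/2)$ and $G$ is standard normal. For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)\le|z|^{1+\eta}$. If $Q$ is not heavy, it follows that
\[
\mathsf H_Q^2\le v^{1+\eta}\,\EE|\mathcal L-1|^{1+\eta}\le2v^{1+\eta}e^{\eta(1+\eta)m_Q^2/2}\le2v^{1+\eta^3}.
\]
If $m_Q\le1$, we also have $\mathsf H_Q^2\le v^2(e^{m_Q^2}-1)\le2v^2m_Q^2$. So $\mathsf H_Q^2\le2v^{1+\eta^3}m_Q^2$ for every cube that is not heavy. The sum over these cubes is at most
\begin{equation}\label{eq:light}
2v^{\eta^3}y\Lambda_KS(K)\le2yK^{-\eta^4}\log^2K\to0 .
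\end{equation}

\emph{Conclusion.} Let $\overline\PP$ be the mixture under the prior, let $\PP_0$ correspond to $b=0$, and let $E=\{\widetilde R^2<(1-\eta)^2y\fs^2\Lambda_K\}$. The number of active cubes is binomial with mean $Kv\ge K^\eta$. Hence $\|\mu_b\|_2^2\ge(1-\eta)^2vA^2$ with prior probability $1-o(1)$, and honesty gives $\overline\PP(E)\le a+o(1)$.

Given the design, no heavy cube is active with probability $(1-v)^{\mathcal N_v}$. On that event, the law of the data is within $o(1)$ of its law under $\PP_0$ in total variation, by \eqref{eq:light}. Using Jensen's inequality and \eqref{eq:heavy},
\[
\overline\PP(E)\ge\EE_0\big[(1-v)^{\mathcal N_v}\mathbf 1_E\big]-o(1)\ge(1-v)^{\EE\mathcal N_v}-\PP_0(E^c)-o(1)\ge e^{-y'}-\PP_0(E^c)-o(1).
\]
Thus $\PP_0(E^c)\ge e^{-y'}-a-o(1)$. By \eqref{eq:LK}, the event $E^c$ eventually implies $\widetilde R^2\ge x\varrho^2\fs^2\Lambda$. Letting $\eta\to0$ proves (i). For the regression model of Remark~\ref{rem:sharp}, the same proof applies with $n_Q=\sum_i\psi_Q^2(\bT_{i,1})$.

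(ii) If $N\Lambda$ exceeds a large constant, apply (i) with a small $x$. Otherwise $\Lambda\asymp1/N$. Take constant curves $X_i\equiv b+\fs G_i$ and $\sigma\equiv0$, with $b=0$ or $b=c/\sqrt N$. For small $c$ the two laws are within $a$ in total variation, so $\PP_0(\widetilde R\ge c/\sqrt N)\ge1-2a$.
\end{proof}

From now on $\psi$ is fixed.

\begin{lemma}\label{lem:bumps}
There is $\kappa_0=\kappa_0(d,D)$ with the following property. Suppose that $b_Q\in\{0,\pm A\}$ and that, for each $l\le j$, at least $2^{l(D-\delta)}/2$ cubes of $\cQ_l$ contain an active cube. Then $\mu_b\in\cM(\delta,\kappa_0)$.
\end{lemma}

\begin{proof}
We have $\omega_l(\psi)\lesssim2^{-l(d+1)}$. On some ball, $|\partial_1^{d+1}\psi|$ is bounded away from zero. A finite difference of order $d+1$ then shows that $\osc(\psi,Q)\ge c2^{-l(d+1)}$ for every $Q\in\cQ_l$ inside this ball. Hence $\psi\in\cM(0,\kappa_1)$ for some $\kappa_1$, the finitely many coarse levels being covered by enlarging $\kappa_1$.

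For $l\le j$ we have $\omega_l(\mu_b)\le A$, and a cube that contains an active cube has oscillation at least $A\osc(\psi,\cT)$, where $\osc(\psi,\cT)>0$. For $l>j$ we have $\omega_l(\mu_b)=A\omega_{l-j}(\psi)$. Each active cube then contains at least $2^{(l-j)D}/\kappa_1$ cubes of $\cQ_l$ with oscillation at least $\omega_l(\mu_b)/\kappa_1$. Their total number is at least $2^{lD-j\delta}/(2\kappa_1)\ge2^{l(D-\delta)}/(2\kappa_1)$.
\end{proof}

We also use the following standard step. Suppose that $0\in\mathcal F$, that $\PP_0\in\cP(\{0\})$, and that $\overline\PP$ is a mixture of laws in $\cP(\mathcal F)$ whose means have norm at least $A'$. Suppose also that $\PP_0$ and $\overline\PP$ are within $a$ in total variation. For a ball with center $\widetilde\mu$ and radius $\widetilde w$ that is honest over $\mathcal F$, we then have $\PP_0(\|\widetilde\mu\|+\widetilde w\ge A')\ge1-2a$ and $\PP_0(\|\widetilde\mu\|\le\widetilde w)\ge1-a$. Therefore
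\begin{equation}\label{eq:twopoint}
\PP_0(\widetilde w\ge A'/2)\ge1-3a .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Take $2^j\asymp\Mb^{\,2/(4\beta+D)}$ and $A=c2^{-j\beta}$, with $c\le\min(c_\psi,\fs/2)$. The set $\mathcal A$ of cubes with $\EE n_Q\le2\Mb/K$ contains at least half of $\cQ_j$. Let $\sigma\equiv0$ and
\[
X_i=\sum_Q\big(A\varepsilon_{i,Q}\mathbf 1\{Q\in\mathcal A\}+\tfrac12\fs G_{i,Q}\big)\psi_Q .
\]
Under $\PP_0$, the $\varepsilon_{i,Q}$ are independent random signs, so that $\mu=0$ and (H2) holds. Under $\overline\PP$, one random sign is drawn for each cube and shared by all the curves. Then $\overline\PP$ is a mixture of laws whose means lie in $\Sigma(\beta)\cap\cM(0,\kappa_0)$, by Lemma~\ref{lem:bumps}, and satisfy $\|\mu\|_\infty\ge\|\mu\|_2\ge A\|\psi\|_2/\sqrt2$.

Given the design, both laws factorize over the cubes. The factors agree unless $Q\in\mathcal A$ and $n_Q\ge2$. Let $m=2A/\fs$. The $\chi^2$ divergences of the two factors from the Gaussian law obtained with $A=0$ are $\cosh^{n_Q}(m^2)-1$ and $\cosh(n_Qm^2)-1$. Both are at most $\exp(n_Q^2m^4/2)-1$. Hence $\mathsf H_Q^2\lesssim A^4n_Q(n_Q-1)$.

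Under a curvewise independent design, $n_Q$ is a sum of independent Bernoulli variables, so $\EE[n_Q(n_Q-1)]\le(\EE n_Q)^2$. The squared Hellinger distance between $\PP_0$ and $\overline\PP$ is thus at most a constant times $A^4\Mb^{\,2}/K\asymp c^4$. For small $c$, we conclude by \eqref{eq:twopoint}.
\end{proof}

\begin{proof}[Proof that the rate $w_\alpha$ cannot be improved]
Take $2^{-j\alpha}\asymp w_\alpha$ and $A=c2^{-j\alpha}$. In \eqref{eq:sub}, start from $b_Q\equiv A$ and change the sign on a single cube, chosen among the at least $K/2$ cubes with $\EE n_Q\le\min(N,2\Mb/K)$. These means lie in $\Sigma(\alpha)\cap\cM(0,\kappa_0)$ and are at uniform distance $2A$ from each other. Their Kullback--Leibler divergences from the starting law are $2A^2\EE n_Q/\fs^2\lesssim c^2\log N\asymp c^2\log K$. Fano's inequality gives the claim for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thick}]
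Let $A=\omega_J$, which we may assume positive, and let $g=\mu-\nu$. Choose an integer $s\ge1$ with $(\delta+D/s)/\beta\le\theta$. Let $T$ be the least integer with $B'2^{-T\beta}\le(8\kappa)^{-s}A$. Then $T\ge1$ and $2^{-T}\asymp A^{1/\beta}$. Put $t=\lceil T/s\rceil$.

By \eqref{eq:approx}, $\omega_{J+st}\le(8\kappa)^{-s}\omega_J$. So there is a first $i\in\{0,\dots,s-1\}$ such that $j=J+it$ satisfies $\omega_{j+t}\le\omega_j/(8\kappa)$. For this $j$ we have $\omega_j\ge(8\kappa)^{-i}A>B'2^{-T\beta}$, and hence $j<T$.

Let $G=\omega_j/\kappa$, and let $Q\in\cQ_j$ satisfy $\osc(\mu,Q)\ge G$. Since $\nu$ is a polynomial on $Q$, we have $\sup_{Q'}|g|\ge G$ for some cube $Q'\subset Q$ of $\cQ_{j+t}$. On $Q'$, the function $g$ is within $\omega_{j+t}\le G/8$ of a polynomial $P$ of degree at most $d$, so $\sup_{Q'}|P|\ge7G/8$. The gradient of $P$ on $Q'$ is bounded by $C2^{j+t}\sup_{Q'}|P|$. Therefore $|P|\ge7G/16$ on a fixed fraction of $Q'$, and there $|g|\ge G/4\ge cA$.

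There are at least $2^{j(D-\delta)}/\kappa$ such cubes $Q$. Consequently
\[
|\{|g|\ge G/4\}|\ge c\,2^{-j\delta-tD}\ge c'\,2^{-T(\delta+D/s)}\ge c''A^\theta,
\]
where the last step uses $A\le B$.
\end{proof}

For the bands, we put
\[
s_J^2=\Big(\frac{2^{JD}}{\Mb}+\frac1N\Big)\log N .
\]
For $2^J\asymp(\Mb/\log N)^{1/(2\alpha+D)}$ we have $s_J+2^{-J\alpha}\asymp w_\alpha$.

Consider an i.i.d.\ design with known density $f\ge C_0$. For a function $\phi$ supported in a cube of $\cQ_j$ with $|\phi|\lesssim2^{jD}$, let
\[
V_i(\phi)=\frac1\fm\sum_{m=1}^{\fm}Y_{i,m}\frac{\phi(\bT_{i,m})}{f(\bT_{i,m})} .
\]
This is an unbiased estimator of $\int\mu\phi$. For two such functions, separating the terms $m=m'$ from the others gives
\begin{equation}\label{eq:cov}
|\operatorname{Cov}\{V_i(\phi),V_i(\phi')\}|\lesssim1+\frac{2^{JD}}{\fm}\Big|_{J=j}\,\mathbf 1\{\phi\text{ and }\phi'\text{ have the same cube}\}.
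\end{equation}

\begin{lemma}\label{lem:pilot}
Under (D1) and such a design, there are estimators $\widehat\mu_J\in\mathcal V_J$ such that, for large $N$ and with probability at least $1-1/N$,
\[
\|\widehat\mu_J-\mu\|_\infty\le C(\omega_J+s_J)\qquad\text{for all }J\text{ with }2^{JD}\le\Mb .
\]
\end{lemma}

\begin{proof}
On each cube, expand $\Pi_J\mu$ in a polynomial basis that is orthonormal for the normalized Lebesgue measure. The basis functions are bounded, and each coefficient has the form $\int\mu\phi$ with $\phi$ as above. Split the curves into $k=\lceil C\log N\rceil$ groups of equal size, average $V_i(\phi)$ within each group, and take the median of the averages. By \eqref{eq:cov} and Chebyshev's inequality, each average is within $Cs_J$ of the coefficient with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-k/8}$. A union bound over the $O(\Mb)$ coefficients and \eqref{eq:approx} complete the proof.
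\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:band}]
(i) Reserve $N'=\lfloor N/2\rfloor$ curves. Observe the others under the i.i.d.\ uniform design, and compute from them the estimators of Lemma~\ref{lem:pilot}. On the reserved curves, use independent uniform sites with the multiplicities
\[
r_\ell=\min\Big\{N',\Big\lfloor\frac{N'\fm}{\ell(1+\log\Mb)}\Big\rfloor\Big\},\qquad\ell\le L=\Big\lfloor\frac{N'\fm}{1+\log\Mb}\Big\rfloor .
\]
Condition \eqref{eq:gale} holds, since $r_1+\dots+r_k\le N'\min(k,\fm)$. Put
\begin{equation}\label{eq:tau2}
\tau_\ell^2=\frac{2\fs^2\log(2N\Mb)}{r_\ell}\lesssim\frac{\log N}N+\frac{\ell\log^2N}{\Mb},\qquad
W_J=\max_{\ell\le L}\big(|\overline Y_\ell-\widehat\mu_J(\bU_\ell)|-\tau_\ell\big)_+ .
\end{equation}
With probability at least $1-1/N$, we have $|\overline Y_\ell-\mu(\bU_\ell)|\le\tau_\ell$ for all $\ell\le L$. On this event,
\begin{equation}\label{eq:W}
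\max_{\ell\le L}\big(|\mu-\widehat\mu_J|(\bU_\ell)-2\tau_\ell\big)\le W_J\le\|\mu-\widehat\mu_J\|_\infty .
\end{equation}

Let $\epsilon_N=(\log^3N/\Mb)^{1/(2+\theta)}$. We claim that, for $\mu\in\Sigma(\beta)\cap\cM(\delta,\kappa)$ and with probability tending to one,
\begin{equation}\label{eq:cert}
\omega_J\le C(W_J+s_J+\epsilon_N)\qquad\text{for all }J\text{ with }2^{JD}\le\Mb .
\end{equation}
It suffices to consider the levels with $A=\omega_J\ge C_1(s_J+\epsilon_N)$, for a large constant $C_1$. Let $k=\lceil\log N/(c_*A^\theta)\rceil$. Then
\[
k\log^2N/\Mb\lesssim\epsilon_N^{2+\theta}/A^\theta\le A^2/C_1^{2+\theta}.
\]
Since $A\le B$, it follows that $k\le L$ for large $N$. By \eqref{eq:tau2}, it also follows that $\tau_\ell\le c_*A/4$ for $\ell\le k$, if $C_1$ is large enough. The sites are independent of $\widehat\mu_J$. By Proposition~\ref{prop:thick}, with probability at least $1-(1-c_*A^\theta)^k\ge1-1/N$, one of the first $k$ sites satisfies $|\mu-\widehat\mu_J|(\bU_\ell)\ge c_*A$. Then $W_J\ge c_*A/2$ by \eqref{eq:W}. A union bound over the $O(\log N)$ levels proves \eqref{eq:cert}.

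Let $\widehat J$ minimize $W_J+s_J$, and define
\begin{equation}\label{eq:band}
\widehat\mu=\widehat\mu_{\widehat J},\qquad\widehat w=C(W_{\widehat J}+s_{\widehat J}+\epsilon_N).
\end{equation}
For $C$ large, coverage follows from Lemma~\ref{lem:pilot} and \eqref{eq:cert}. By Lemma~\ref{lem:pilot} and the upper bound in \eqref{eq:W}, we have $\widehat w\lesssim\min_J(\omega_J+s_J)+\epsilon_N$. For $\mu\in\Sigma(\alpha)$ this is $O(w_\alpha+\epsilon_N)$.

(ii) Take $2^j\asymp\Mb^{\,1/(2\beta+\delta)}$, $A=c2^{-j\beta}$ and $i=\lceil j(1-\delta/D)\rceil$. In each cube of $\cQ_i$, select a cube of $\cQ_j$ with the smallest $\EE n_Q$. Set $b_Q=A$ on the selected cubes and $b_Q=0$ elsewhere. For $l\le j$, exactly $2^{\min(l,i)D}\ge2^{l(D-\delta)}$ cubes of $\cQ_l$ contain an active cube. So $\mu_b\in\Sigma(\beta)\cap\cM(\delta,\kappa_0)$ by Lemma~\ref{lem:bumps}, and $\|\mu_b\|_\infty=A$. In \eqref{eq:sub}, the Kullback--Leibler divergence from the law with $b=0$ is
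\[
\frac{A^2}{2\fs^2}\sum_{Q\text{ active}}\EE n_Q\le\frac{A^2}{2\fs^2}\,2^{(i-j)D}\,\Mb\lesssim A^22^{-j\delta}\,\Mb\asymp c^2 .
\]
Pinsker's inequality and \eqref{eq:twopoint} give (ii).

Finally, if $\delta\ab<\beta D$, choose $\theta\in(\delta/\beta,D/\ab)$. Then $\epsilon_N=o(w_\alpha)$ for all $\alpha\le\ab$. If $\delta\ab>\beta D$ and $\gamma<D/(2\ab)$, then $w_{\ab}=o(\Mb^{\,-\beta/(2\beta+\delta)})$, so (ii) excludes adaptation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Part (ii) follows from Proposition~\ref{prop:indep}, because $w_{\ab}=o(\Mb^{\,-2\beta/(4\beta+D)})$ in that case. For (i), we construct new statistics $W_J$ that satisfy \eqref{eq:cert}.

\emph{Parameters.} Write $n=\Mb$ and redefine $\epsilon_N=n^{-\ab/(2\ab+D)}$. Let $T$ be the least integer with $2^{-T\beta}\le\epsilon_N$. Since $\ab<2\beta$ and $\gamma<D/(2\ab)$, there is $\gamma_0>0$ such that
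\begin{equation}\label{eq:gap}
2^{TD/4}n^{-1/2}+N^{-1/2}\lesssim n^{-\gamma_0}\epsilon_N,\qquad\gamma_0\le\frac D{4(2\ab+D+1)} .
\end{equation}
Put $\gamma_1=\gamma_0/(2D)$, $\theta=\min(\gamma_0/4,\beta\gamma_1/2)$ and $\delta_0=\beta\theta$. We use only the levels $J$ with $n^{1/(2\ab+D+1)}\le2^J\le n^{1/D}$. For large $N$ they include the optimal level for every $\alpha\in[\beta,\ab]$, and they satisfy $2^{-JD/2}\le n^{-2\gamma_0}$.

Fix such a $J$. For $J\le j<T$, let $g_j=(\Pi_{j+1}-\Pi_j)\mu$, so that $\|g_j\|_\infty\lesssim\omega_j$. Let $p_j$ be the smallest even integer with
\[
p_j\ge\frac{\gamma_1\log_2n}{j-J+t_0},
\]
where the constant $t_0\ge1$ is chosen below. Note that $2\le p_j\lesssim\log N$, uniformly in $t_0$.

\emph{A deterministic bound.} For $\mu\in\Sigma(\beta)\cap\cM(\delta,\kappa)$ with $\delta<\delta_0$, and for large $N$,
\begin{equation}\label{eq:det}
c_*\omega_J\le\Omega_J+C\epsilon_N,\qquad\text{where}\quad\Omega_J=\sum_{J\le j<T}n^{\theta/p_j}\|g_j\|_{p_j}.
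\end{equation}
This is clear if $\omega_J\le\epsilon_N$ or $J\ge T$. Otherwise, Proposition~\ref{prop:thick} shows that $|\mu-\Pi_J\mu|\ge c_*\omega_J$ on a set of measure at least $c_*n^{-\theta/2}$. By Markov's inequality, $|g_j|\le n^{\theta/p_j}\|g_j\|_{p_j}$ for all $j$ outside a set of measure $Tn^{-\theta}$, which is smaller. Since $\mu-\Pi_J\mu=\sum_{J\le j<T}g_j+O(\epsilon_N)$, we obtain \eqref{eq:det}.

\emph{Estimation of the norms.} Write $p=p_j$ and $g=g_j$. Split the curves into $p$ groups of size $\lfloor N/p\rfloor$. Let $\widehat g^{(k)}(\bt)$ be the average of $V_i\{(K_{j+1}-K_j)(\bt,\cdot)\}$ over group $k$. Then
\[
\widehat I_j=\int_{\cT}\prod_{k=1}^p\widehat g^{(k)}(\bt)\,d\bt
\]
has mean $\|g\|_p^p$. Its second moment is $\iint\{g(\bs)g(\bt)+c(\bs,\bt)\}^p\,d\bs\,d\bt$, where $c(\bs,\bt)$ is the covariance of $\widehat g^{(1)}$. By \eqref{eq:cov}, $|c(\bs,\bt)|\le\rho:=Cp/N$ if $\bs$ and $\bt$ lie in different cubes of $\cQ_j$, and $|c(\bs,\bt)|\lesssim s_j^2$ in all cases. The pairs lying in the same cube have measure $2^{-jD}$. Minkowski's inequality therefore gives
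\[
\operatorname{Var}(\widehat I_j)\le\big[(\|g\|_p^2+\rho)^p-\|g\|_p^{2p}\big]+2^{-jD}\{C(\omega_j+s_j)\}^{2p}.
\]
If $\|g\|_p^2\ge8p\rho n^{2\theta}$, the square bracket is at most $n^{-2\theta}\|g\|_p^{2p}/4$. Otherwise it is at most $(9p\rho n^{2\theta})^p$. By Chebyshev's inequality, with probability at least $1-n^{-2\theta}$,
\[
\big|\widehat I_j-\|g\|_p^p\big|\le\tfrac12\|g\|_p^p+n^\theta\Delta_j^p,\qquad
\Delta_j=\frac{Cn^\theta\log N}{\sqrt N}+C2^{-jD/(2p)}(\omega_j+s_j).
\]
There are $O(\log^2N)$ pairs $(J,j)$, so these bounds hold simultaneously with probability tending to one. Define $W_J=\sum_{J\le j<T}n^{\theta/p_j}(\widehat I_j)_+^{1/p_j}$. Taking $p$-th roots, we get
\begin{equation}\label{eq:WO}
\Omega_J\le2W_J+2\mathcal E_J,\qquad W_J\le2\Omega_J+\mathcal E_J,\qquad\text{with}\quad\mathcal E_J=\sum_{J\le j<T}n^{2\theta/p_j}\Delta_j .
\end{equation}

\emph{The error term.} The first part of $\Delta_j$ contributes $o(\epsilon_N)$ to $\mathcal E_J$, by \eqref{eq:gap}. For the second part, note that $n^{2\theta}2^{-jD/2}\le n^{-\gamma_0}$. If $p_j>2$, then $p_j\le2\gamma_1\log_2n/(j-J+t_0)$, and hence $n^{-\gamma_0/p_j}\le2^{-D(j-J+t_0)}$. Since $\omega_j\le\omega_J$ and $s_j\le2^{(j-J)D/2}s_J$, these levels contribute at most $C2^{-Dt_0}(\omega_J+s_J)$. A level with $p_j=2$ contributes at most a constant times
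\[
n^{-\gamma_0/2}\omega_J+n^\theta\sqrt{\log N}\,\big(2^{TD/4}n^{-1/2}+N^{-1/2}\big).
\]
Using \eqref{eq:gap} again, we find, with $C$ independent of $t_0$,
\begin{equation}\label{eq:E}
\mathcal E_J\le C2^{-Dt_0}(\omega_J+s_J)+o(\omega_J+\epsilon_N).
\end{equation}

\emph{Conclusion.} Choose $t_0$ so that $C2^{-Dt_0}\le c_*/8$. Then \eqref{eq:det}, \eqref{eq:WO} and \eqref{eq:E} give \eqref{eq:cert} for the levels considered. The band \eqref{eq:band} therefore has coverage tending to one. If $\mu\in\Sigma(\alpha)$ with $\alpha\in[\beta,\ab]$, then $n^{\theta/p_j}\le2^{\beta(j-J+t_0)/2}$ and $\|g_j\|_{p_j}\lesssim2^{-j\alpha}$, so $\Omega_J\lesssim2^{-J\alpha}$. By \eqref{eq:WO} and \eqref{eq:E}, $W_J\lesssim2^{-J\alpha}+s_J+\epsilon_N$. Minimizing over $J$ gives $\widehat w\lesssim w_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noreg}]
For each $I$ there is $C_I$ with $c_j\le C_I2^{-j\alpha_I}$. Hence
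\[
|\mu_I(\bt)-\mu_I(\bs)|\le\sum_jc_j\min(1,2^j\|\bt-\bs\|)=O(\|\bt-\bs\|^{\alpha_I}).
\]
In the first coordinate, on any dyadic interval of length $2^{-j}$, the value of $\mu_I$ at the midpoint exceeds the average of its values at the endpoints by $c_j/2$. So every point is within distance $2^{-j}$ of a point where $\mu_I$ differs by at least $c_j/4$. Since $c_j=c2^{-j\alpha_I}$ infinitely often, the pointwise exponent equals $\alpha_I$ everywhere.

Suppose that $\widehat\alpha_N$ is consistent for every $I$, and let $E_N=\{\widehat\alpha_N>(\alpha+\alpha')/2\}$. Start with $I_0=\emptyset$. Given the finite set $I_k$, choose $N_k\ge k$ with $\PP_{I_k}(E_{N_k})\ge3/4$. Two means $\mu,\mu'$ give laws within $\Mb^{\,1/2}\|\mu-\mu'\|_\infty/\sigma$ in total variation. So we can choose $j_k$, larger than all elements of $I_k$, such that adding any set of indices $j\ge j_k$ to $I_k$ changes the probability of $E_{N_k}$ by at most $1/4$. Put $I_{k+1}=I_k\cup\{j_k\}$. The set $I=\bigcup_kI_k$ is infinite, so $\alpha_I=\alpha$. Yet $\PP_I(E_{N_k})\ge1/2$ for all $k$, a contradiction.
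\end{proof}

\begin{thebibliography}{99}

\bibitem[Baraud(2004)]{Ba2004}
Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32:528--551.

\bibitem[Bull and Nickl(2013)]{BN2013}
Bull, A.~D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. \emph{Probab. Theory Related Fields}, 156:889--919.

\bibitem[Cai and Low(2006)]{CL2006}
Cai, T.~T. and Low, M.~G. (2006). Adaptive confidence balls. \emph{Ann. Statist.}, 34:202--228.

\bibitem[Cai et~al.(2014)]{CLM2014}
Cai, T.~T., Low, M., and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109:1054--1070.

\bibitem[Cai and Yuan(2011)]{CY2011}
Cai, T.~T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 39:2330--2355.

\bibitem[Carpentier et~al.(2018)]{CKLN2018}
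Carpentier, A., Klopp, O., L\"offler, M., and Nickl, R. (2018). Adaptive confidence sets for matrix completion. \emph{Bernoulli}, 24:2429--2460.

\bibitem[Chernozhukov et~al.(2014)]{CCK2014}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.}, 42:1787--1818.

\bibitem[Donoho and Jin(2004)]{DJ2004}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994.

\bibitem[Gale(1957)]{Ga1957}
Gale, D. (1957). A theorem on flows in networks. \emph{Pacific J. Math.}, 7:1073--1082.

\bibitem[Gin\'e and Nickl(2010)]{GN2010}
Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.}, 38:1122--1170.

\bibitem[Goldenshluger and Lepski(2011)]{GL2011}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632.

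\bibitem[Goldreich(2017)]{Go2017}
Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.

\bibitem[Hoffmann and Nickl(2011)]{HN2011}
Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. \emph{Ann. Statist.}, 39:2383--2409.

\bibitem[Ingster and Suslina(2003)]{IS2003}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

\bibitem[Jamieson et~al.(2016)]{JHR2016}
Jamieson, K., Haas, D., and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. In \emph{Advances in Neural Information Processing Systems 29}.

\bibitem[Kassi and Patilea(2025)]{KP2025}
Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions. arXiv:2504.11025.

\bibitem[Lepski et~al.(1999)]{LNS1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.

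\bibitem[Li(1989)]{Li1989}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17:1001--1008.

\bibitem[Low(1997)]{Low1997}
Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554.

\bibitem[Patilea and Saidi(2026)]{PS2026}
Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

\bibitem[Picard and Tribouley(2000)]{PT2000}
Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Ann. Statist.}, 28:298--335.

\bibitem[Robins and van~der Vaart(2006)]{RV2006}
Robins, J. and van~der Vaart, A. (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34:229--253.

\bibitem[Szab\'o et~al.(2015)]{SVZ2015}
Szab\'o, B., van~der Vaart, A.~W., and van Zanten, J.~H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.}, 43:1391--1428.

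\bibitem[Zhang and Wang(2016)]{ZW2016}
Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.}, 44:2281--2321.

\end{thebibliography}
\end{document}
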